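\documentclass{amsart}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of a pathwise stability criterion]{A Short Proof of a Pathwise Stability Criterion for Switching SPDEs with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the criterion of Yuan and Bao for the almost sure exponential stability of mild solutions to stochastic partial differential equations with Markovian switching and jumps. The setting is theirs: a pseudo-contraction semigroup, Lipschitz coefficients, a finite irreducible chain, a solution that never vanishes, and a Lyapunov function comparable to a power of the norm. The condition on the jumps is imposed along the solution, as in their proof, or else uniformly in the state. We show that: (i) the criterion follows from the maximal inequality for positive supermartingales, with no approximating equation and no limit of stochastic integrals; (ii) several of the original integrability assumptions are unnecessary; (iii) the criterion fails if the jump condition is imposed only for each fixed state.
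\end{abstract}

\maketitle

\section{Introduction}

Stochastic partial differential equations (SPDEs) with Markovian switching and Poisson noise describe systems exposed to two kinds of sudden events. Changes of regime alter the coefficients, and shocks displace the state. A basic example is a heat equation whose reaction rate follows a Markov chain and whose solution is multiplied by a random factor at each shock. For background see Mao and Yuan \cite{my} and Peszat and Zabczyk \cite{pz}. The paths of such a system may decay even when some regimes are unstable, so a direct estimate of the sample Lyapunov exponent is desirable.

Yuan and Bao \cite[Theorem 3.1]{yb} gave such an estimate for the mild solution of
\begin{equation}\label{spde}
\begin{split}
dX(t)&=[AX(t)+F(t,X(t),r(t))]dt+G(t,X(t),r(t))dW(t)\\
&\quad+\int_{\mathbb Z}\Phi(t,X(t^-),r(t^-),u)\tilde N(dt,du),
\end{split}
\end{equation}
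with $X(0)=x_0$ and $r(0)=r_0$, in terms of a Lyapunov function $U$. Their proof has two stages. First, following Ichikawa \cite{ich} and Luo and Liu \cite{ll}, they solve a sequence of Yosida approximating equations, obtain $L^p$ convergence from a maximal inequality for stochastic convolutions, and pass to the limit in the It\^o formula for $\ln U$. Then they control the three resulting stochastic integrals by exponential martingale inequalities and the Borel--Cantelli lemma.

Both stages have counterparts elsewhere. Albeverio et al.\ \cite{agmrs} derive an It\^o formula for mild solutions by Yosida approximation. In finite dimensions the logarithmic argument was used for L\'evy noise by Applebaum and Siakalli \cite{as}, for switching jump diffusions by Chao et al.\ \cite[Theorem 3.1]{cwzz}, and recently for switching diffusions with impulses by Liu et al.\ \cite[Theorem 10]{lcld}.

In this paper we prove the estimate of \cite{yb}, with the same constant, by a shorter route (Theorem \ref{main}). As there, the semigroup is a pseudo-contraction, the coefficients are Lipschitz, the solution is assumed never to vanish, and $U$ is comparable to $\|x\|^p$. One hypothesis has to be made precise. The jump condition in \cite{yb} contains a free state variable, and the proof there evaluates it along the solution. We prove the theorem in that sense, and also when the condition holds uniformly on the domain of $A$. If the state is merely held fixed, the assertion is false (Example \ref{counter}).

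Relative to \cite{yb}, the proof gains the following:
\begin{enumerate}
\item[(i)] No auxiliary equation is solved, so no $L^p$ approximation theorem is needed. The only integrals that pass to a limit are Lebesgue integrals along a fixed path.
\item[(ii)] One positive supermartingale accounts for the Wiener noise, the jumps and the switching together. The exponential martingale inequalities, the Borel--Cantelli lemma and the Poisson representation of the chain are not used.
\item[(iii)] Hypotheses $(H3')$ and (vi) of \cite{yb}, and part of (v), are dropped. In particular the jump measure may be infinite.
\end{enumerate}

Our approach is to apply the resolvent of $A$ to the solution itself, and to work with a small power $U^\theta$ in place of $\ln U$. Neither device is new. Smoothing a solution by a resolvent is standard; see Krylov \cite{kr} for its use in the variational setting. Small powers of a Lyapunov function, and the passage from a positive supermartingale to pathwise decay, go back to Khasminskii \cite{kh}. For their use with switching or jumps see Nguyen and Yin \cite{ny}, Chao et al.\ \cite[Theorem 3.4]{cwzz} and Zhang et al.\ \cite{zls}. Our supermartingale is in essence the one behind the exponential martingale inequality. The saving comes from writing it in terms of $U^\theta$, where it contains no stochastic integral, and from bounding it \emph{before} the smoothing is removed.

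\section{Preliminaries}

Let $(H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be a real separable Hilbert space. We work on a filtered probability space satisfying the usual conditions. It carries the following independent objects, each defined relative to the filtration: a cylindrical Wiener process $W$ on $H$; a Poisson random measure $N$ on $\mathbb R_+\times\mathbb Z$, where $\mathbb Z$ is a normed space, with $\sigma$-finite intensity $dt\,\lambda(du)$; and a right-continuous irreducible Markov chain $r$ on $\mathbb S=\{1,\dots,m\}$ with generator $(\gamma_{ij})$. Put $\tilde N(dt,du)=N(dt,du)-dt\,\lambda(du)$. If $\pi$ is the stationary distribution of $r$, the ergodic theorem \cite[Theorem 3.8.1]{no} states that, for all real $a_1,\dots,a_m$,
\begin{equation}\label{ergodic}
\lim_{t\to\infty}\frac1t\int_0^ta_{r(s)}\,ds=\sum_{i=1}^m\pi_ia_i\qquad\text{a.s.}
\end{equation}

The coefficients of \eqref{spde} are measurable. We collect them in the triple
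\[
B(t,x,i):=\big(F(t,x,i),G(t,x,i),\Phi(t,x,i,\cdot)\big)\in\mathbb K:=H\times\mathcal L_2(H)\times L^2(\lambda;H),
\]
where $\mathcal L_2(H)$ is the space of Hilbert--Schmidt operators. Our standing assumptions are:
\begin{enumerate}
\item[$(H1)$] $A:\mathcal D(A)\to H$ generates a $C_0$-semigroup with $\|S(t)\|\le e^{\omega t}$ for some $\omega\ge0$.
\item[$(H2)$] For each $T>0$ there is $L_T$ such that, for $t\le T$, $x,y\in H$ and $i\in\mathbb S$,
\[
\|B(t,x,i)-B(t,y,i)\|_{\mathbb K}\le L_T\|x-y\|,\qquad \|B(t,x,i)\|_{\mathbb K}\le L_T(1+\|x\|).
\]
\end{enumerate}
The mild solution is the adapted c\`adl\`ag process satisfying
\begin{equation}\label{mild}
X(t)=S(t)x_0+\int_0^tS(t-s)\,dZ(s),
\end{equation}
where $Z(0)=0$ and $dZ=F\,dt+G\,dW+\int_{\mathbb Z}\Phi\,\tilde N(dt,du)$, with arguments as in \eqref{spde}. Its existence and uniqueness are classical (apply \cite[Theorem 9.29]{pz} between switching times). Since $r$ and $N$ have no common jumps, it does not matter whether $r(t)$ or $r(t^-)$ appears in $\Phi$. As in \cite{yb}, where $\ln U$ is evaluated along the path, we assume
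\begin{equation}\label{nonzero}
\mathbb P\big(X(t)\ne0\text{ for all }t\ge0\big)=1.
\end{equation}

Let $\mathcal C$ be the class of continuous functions $V:\mathbb R_+\times H\times\mathbb S\to\mathbb R_+$ that are $C^{1,2}$ on $\{x\ne0\}$. For $V\in\mathcal C$, $x\neq0$ and $b=(f,g,\varphi)\in\mathbb K$ set
\begin{align*}
\mathcal KV(t,x,i;b)&:=\langle V_x,f\rangle+\tfrac12\operatorname{trace}(V_{xx}gg^*)\\
&\quad+\int_{\mathbb Z}\big[V(t,x+\varphi(u),i)-V-\langle V_x,\varphi(u)\rangle\big]\lambda(du),
\end{align*}
where omitted arguments are $(t,x,i)$. For $x\in\mathcal D(A)\setminus\{0\}$ the generator of \eqref{spde} is
\[
\mathcal LV(t,x,i):=V_t+\langle Ax,V_x\rangle+\sum_{j=1}^m\gamma_{ij}V(t,x,j)+\mathcal KV(t,x,i;B(t,x,i)).
\]

We use It\^o's formula in the following form (see \cite[Appendix D]{pz}, and \cite[Theorem 1.45]{my} for the switching term). Let $dY=f\,dt+g\,dW+\int_{\mathbb Z}\varphi\,\tilde N(dt,du)$, where $b=(f,g,\varphi)$ is predictable with locally bounded paths in $\mathbb K$. Suppose that each path of $Y$ is bounded away from $0$ on bounded intervals. Then
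\begin{equation}\label{ito}
V(t,Y(t),r(t))-\int_0^t\Big[V_t(s,Y,r)+\sum_j\gamma_{rj}V(s,Y,j)+\mathcal KV(s,Y,r;b)\Big]ds
\end{equation}
is a local martingale, provided that the integrals converge absolutely a.s. Here and below, processes inside a time integral are evaluated at $s$. The formula needs smoothness of $V$ only near the compact closure of the path, so a singularity at $0$ does no harm.

For integers $n>2\omega$ let
\[
R_n:=n(n-A)^{-1},\qquad X_n(t):=R_nX(t).
\]
Recall that $R_n$ maps $H$ injectively into $\mathcal D(A)$ and commutes with $S(t)$. Moreover $AR_n$ is bounded, $\|R_n\|\le2$, and $R_nx\to x$ for every $x\in H$.

\begin{lemma}\label{smooth}
Assume $(H1)$, $(H2)$ and \eqref{nonzero}. Then
\begin{equation}\label{strong}
dX_n(t)=AX_n(t)\,dt+R_n\,dZ(t).
\end{equation}
Almost surely, for each $T$ there is $a>0$ such that $a\le\|X_n(t)\|\le1/a$ for all $t\le T$ and all $n$.
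\end{lemma}

\begin{proof}
Apply $R_n$ to \eqref{mild} and insert $R_nS(t-s)=R_n+\int_s^tAR_nS(v-s)\,dv$. The stochastic Fubini theorem gives \eqref{strong}.

By \eqref{strong}, $X$ has the same jumps as $Z$, hence none at predictable times. So $X(\tau_k)\to X(\tau)$ a.s.\ on $\{\tau<\infty\}$ whenever stopping times $\tau_k$ increase to $\tau$ \cite[Proposition I.2.26]{js}. Taking $\tau_k=\inf\{t:\|X(t)\|<1/k\}$, we get $\tau=\infty$ a.s.\ from \eqref{nonzero}. The closure of $X([0,T])$ is therefore a compact subset of $H\setminus\{0\}$. On this set no $R_n$ vanishes and $R_nx\to x$ uniformly, which gives the bounds.
\end{proof}

The next lemma is the main probabilistic step. It evaluates $\mathcal LV$ only at points of $\mathcal D(A)$.

\begin{lemma}\label{key}
Assume $(H1)$, $(H2)$ and \eqref{nonzero}. Let $V\in\mathcal C$ satisfy, for some $c,C>0$, some $q\in(0,2]$ and all $(t,x,i)$ with $x\neq0$,
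\begin{equation}\label{growth}
V\ge c\|x\|^q,\qquad V+\|x\|\,\|V_x\|+\|x\|^2\|V_{xx}\|\le C\|x\|^q.
\end{equation}
Then there is a finite random variable $K$ such that, almost surely, for all $t\ge0$,
\[
\ln V(t,X(t),r(t))\le K+\limsup_{n\to\infty}\int_0^t\frac{\mathcal LV}{V}(s,X_n,r)\,ds .
\]
\end{lemma}

\begin{proof}
For $a\le\|x\|\le1/a$ and all $y\in H$,
\[
|V(t,x+y,i)-V(t,x,i)-\langle V_x(t,x,i),y\rangle|\le C_a\|y\|^2 .
\]
For $\|y\|\le a/2$ this is Taylor's formula. For larger $y$ each of the three terms is $O(\|y\|^2)$, because $q\le2$. Hence $|\mathcal KV(t,x,i;b)|\le C_a'(1+\|b\|_{\mathbb K}^2)$ for such $x$. Also, $\mathcal KV$ is continuous in $(x,b)$ by dominated convergence, since a convergent sequence in $L^2(\lambda;H)$ has an a.e.\ convergent subsequence with a square integrable majorant.

By \eqref{ito} and \eqref{strong}, the drift of $V(s,X_n,r)$ is $\mathcal LV(s,X_n,r)+e_n(s)$, where
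\[
e_n(s):=\mathcal KV\big(s,X_n,r;R_nB(s,X,r)\big)-\mathcal KV\big(s,X_n,r;B(s,X_n,r)\big)
\]
and $R_n$ acts on each component of $B$. By $(H2)$, both triples converge to $B(s,X,r)$ in $\mathbb K$, and along each path they are bounded uniformly in $n$ and $s\le t$. Lemma \ref{smooth} and bounded convergence give, almost surely,
\begin{equation}\label{error}
\lim_{n\to\infty}\int_0^t\frac{|e_n(s)|}{V(s,X_n,r)}\,ds=0\qquad\text{for all }t.
\end{equation}

By the product rule,
\begin{equation}\label{mart}
M_n(t):=\frac{V(t,X_n(t),r(t))}{V(0,X_n(0),r_0)}\exp\Big(-\int_0^t\frac{\mathcal LV(s,X_n,r)+e_n(s)}{V(s,X_n,r)}\,ds\Big)
\end{equation}
is a positive local martingale, hence a supermartingale, and $M_n(0)=1$. The maximal inequality gives $\mathbb P(\sup_tM_n(t)>k)\le1/k$ for all $n$ and $k>0$. By Fatou's lemma, $M:=\liminf_n\sup_tM_n(t)$ satisfies $\mathbb P(M>k)\le1/k$ as well, so $1\le M<\infty$ a.s. Take logarithms in \eqref{mart} and, on each path, let $n\to\infty$ along a subsequence realizing $M$. In view of \eqref{error}, the assertion holds with $K=\ln V(0,x_0,r_0)+\ln M$.
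\end{proof}

\section{The Criterion for Pathwise Stability}

For $U\in\mathcal C$ that is positive on $\{x\ne0\}$, and for $x\ne0$, we use the notation of \cite{yb}:
\begin{gather*}
\Theta U(t,x,i):=\|G^*(t,x,i)U_x(t,x,i)\|^2,\qquad
\Psi(t,x,i,j):=\frac{U(t,x,j)}{U(t,x,i)},\\
\Lambda(t,x,i,u):=\frac{U(t,x+\Phi(t,x,i,u),i)}{U(t,x,i)},\qquad
J(t,x,i):=\int_{\mathbb Z}[\ln\Lambda-\Lambda+1]\,\lambda(du).
\end{gather*}
We also put $Q(t,x,i):=\int_{\mathbb Z}(\ln^-\Lambda)^2\lambda(du)$, where $\ln^-v:=\max\{-\ln v,0\}$.

\begin{theorem}\label{main}
Assume $(H1)$, $(H2)$ and \eqref{nonzero}. Let $U\in\mathcal C$, and let $c_1,c_2,c_3,p>0$, $\alpha_i,\rho_i\in\mathbb R$ and $\beta_i,\delta_i\ge0$ be constants. Suppose that for all $t\ge0$, $x\in\mathcal D(A)\setminus\{0\}$ and $i\in\mathbb S$:
\begin{enumerate}
\item[(i)] $c_1\|x\|^p\le U\le c_2\|x\|^p$ and $\|x\|\,\|U_x\|+\|x\|^2\|U_{xx}\|\le c_3\|x\|^p$;
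\item[(ii)] $\mathcal LU$ is well defined and $\mathcal LU\le\alpha_iU$;
\item[(iii)] $\Theta U\ge\beta_iU^2$;
\item[(iv)] $\sum_{j=1}^m\gamma_{ij}\big(\ln\Psi(t,x,i,j)-\Psi(t,x,i,j)\big)\le\rho_i$.
\end{enumerate}
Suppose further:
\begin{enumerate}
\item[(v)] There is a measurable process $\xi\ge0$ with $\zeta:=\limsup_{t\to\infty}\frac1t\int_0^t\xi(s)ds<\infty$ a.s.\ such that, almost surely, for almost every $t$, the inequalities
\[
J(t,x,r(t))\le-\delta_{r(t)},\qquad Q(t,x,r(t))\le\xi(t)
\]
both hold either {\rm(a)} at $x=X(t)$, or {\rm(b)} at every $x\in\mathcal D(A)\setminus\{0\}$.
\end{enumerate}
Then
\begin{equation}\label{bound}
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\le-\frac1p\sum_{i=1}^m\pi_i\Big(\frac12\beta_i+\delta_i-\alpha_i-\rho_i\Big)\qquad\text{a.s.}
\end{equation}
Thus $X$ is almost surely exponentially stable when the sum is positive.
\end{theorem}

\begin{remark}\label{compare}
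Conditions (i)--(iv) and the bound \eqref{bound} are those of \cite[Theorem 3.1]{yb}. Condition (v) there asks that $J\le-\delta_i$ and that, for some $\epsilon\in(0,\frac12]$,
\begin{equation}\label{Xi}
\int_0^t\int_{\mathbb Z}\big[(\ln\Lambda(s,x,i,u))^2+\Lambda^\epsilon(s,x,i,u)\big]\lambda(du)\,ds=O(t).
\end{equation}
The proof in \cite{yb} uses both requirements at $(x,i)=(X(s),r(s))$. So understood, they imply (v)(a) with $\xi(t)=Q(t,X(t),r(t))$. If \eqref{Xi} is read instead with a supremum over $(x,i)$ under the time integral, they imply (v)(b). Example \ref{counter} deals with fixed $x$.

Two further hypotheses of \cite{yb} are not needed. One is condition (vi), an analogue of \eqref{Xi} for the switching. The other is $(H3')$, which requires $\Phi$ to be $L|u|$-Lipschitz in $x$, with $\int|u|^k\lambda(du)<\infty$ for $k\ge2$. Note also that \eqref{Xi} forces $\lambda(\mathbb Z)<\infty$, because its integrand is at least $e^{-\epsilon}$. Our condition (v) does not.
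\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\theta\in(0,1)$ with $\theta p\le2$, and let $V:=U^\theta$. Condition (i) extends to all $x\ne0$ by continuity, so $V$ satisfies \eqref{growth} with $q=\theta p$. For $v\ge0$ put $h(v):=v^\theta-1-\theta(v-1)$. Then $h\le0$ by concavity, and
\begin{equation}\label{elem}
h(v)\le\theta(1-\theta)(\ln v-v+1)+\tfrac12\theta^2(\ln^-v)^2,\qquad v>0.
\end{equation}
Indeed, with $v=e^y$ this reads
\[
e^{\theta y}-1-\theta y\le\theta^2(e^y-1-y)+\tfrac12\theta^2\min\{y,0\}^2 .
\]
Both terms on the right are nonnegative. The first bounds the left side for $y\ge0$, by comparison of power series. The second does so for $y\le0$, by Taylor's formula.

For $x\in\mathcal D(A)\setminus\{0\}$, the chain rule and $\sum_j\gamma_{ij}=0$ give
\[
\frac{\mathcal LV}{V}=\theta\frac{\mathcal LU}{U}-\frac{\theta(1-\theta)}2\,\frac{\Theta U}{U^2}+\sum_{j\ne i}\gamma_{ij}h(\Psi)+I,
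\qquad I(t,x,i):=\int_{\mathbb Z}h(\Lambda)\,\lambda(du).
\]
The left side of (iv) equals $\sum_{j\ne i}\gamma_{ij}(\ln\Psi-\Psi+1)$, and $\Psi\ge c_1/c_2$ by (i). Put $C_0:=\max_i|\gamma_{ii}|\,(\ln(c_2/c_1))^2$. Then (ii)--(iv) and \eqref{elem} yield
\begin{equation}\label{drift}
\frac{\mathcal LV}{V}\le\theta\alpha_i-\theta(1-\theta)\big(\tfrac12\beta_i-\rho_i\big)+\tfrac12\theta^2C_0+I .
\end{equation}

Again by \eqref{elem}, $I\le\theta(1-\theta)J+\frac12\theta^2Q$ at every $x\ne0$ where $Q<\infty$. Hence, almost surely, for almost every $s$,
\begin{equation}\label{jump}
\limsup_{n\to\infty}I(s,X_n(s),r(s))\le-\theta(1-\theta)\delta_{r(s)}+\tfrac12\theta^2\xi(s).
\end{equation}
In case (b) the bound holds for each $n$, since $X_n(s)\in\mathcal D(A)\setminus\{0\}$. In case (a) it holds because $I$ is upper semicontinuous in $x$. To see this, let $x_n\to x\ne0$. By $(H2)$, every subsequence has a further subsequence along which $\Lambda(s,x_n,i,\cdot)\to\Lambda(s,x,i,\cdot)$ $\lambda$-a.e., and Fatou's lemma applies because $h\le0$.

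Now insert \eqref{drift} into Lemma \ref{key}. Since $I\le0$, Fatou's lemma lets us use \eqref{jump} under the time integral. After division by $\theta$ we obtain, almost surely, for all $t$,
\begin{align*}
\ln\big(c_1\|X(t)\|^p\big)&\le\frac K\theta+\int_0^t\Big[\alpha_{r(s)}-(1-\theta)\big(\tfrac12\beta_{r(s)}+\delta_{r(s)}-\rho_{r(s)}\big)\Big]ds\\
&\quad+\frac\theta2\int_0^t(C_0+\xi(s))\,ds .
\end{align*}
Dividing by $t$ and using \eqref{ergodic}, we find that almost surely
\[
p\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\le\sum_{i=1}^m\pi_i\Big[\alpha_i-(1-\theta)\big(\tfrac12\beta_i+\delta_i-\rho_i\big)\Big]+\frac\theta2(C_0+\zeta).
\]
Letting $\theta\downarrow0$ along a sequence proves \eqref{bound}.
\end{proof}

The following example is not part of the proof. It shows that (v) cannot be replaced by the requirement that $J\le-\delta_i$ and \eqref{Xi} hold for each fixed $x\in\mathcal D(A)\setminus\{0\}$, even under $(H3')$. It relies on rare but very large downward jumps, a familiar source of counterexamples in martingale theory; compare Larsson and Ruf \cite[Section 6]{lr}.

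\begin{example}\label{counter}
Take $m=1$, so that there is no switching and hence no condition on it. Let $S(t)$ be the translation group on $H=L^2(\mathbb R)$, and let $F(t,x)=x$, $G=0$, $\mathbb Z=\mathbb R$ and $\lambda(du)=e^{-u}\mathbf 1_{\{u>0\}}du$. Choose $x_0\notin\mathcal D(A)$ with $\|x_0\|=1$, and put $z(t):=e^tS(t)x_0$. Then $z(t)\notin\mathcal D(A)$ for every $t$. Define
\begin{gather*}
d(t,x):=\min\{1,e^{-t}\|x-z(t)\|\},\qquad \chi(v):=\max\{0,\min\{v,1,3-v\}\},\\
\eta(u):=\exp(-3e^u),\qquad \sigma(t,x,u):=(1-\eta(u))\,\chi(u\,d(t,x)),
\end{gather*}
and $\Phi(t,x,u):=-\sigma(t,x,u)x$. We have $0\le\sigma<1$ and $\sigma\le|u|$. As a function of $x$, $\sigma$ is $e^{-t}|u|$-Lipschitz, and it is constant on $\{\|x\|\ge2e^t\}$. Hence $\Phi$ is $3|u|$-Lipschitz, and $(H1)$, $(H2)$ and $(H3')$ hold. Every solution is a positive scalar multiple of $S(t)X(0)$, so \eqref{nonzero} holds for all nonzero initial values.

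Let $U=\|x\|^2$. Then $\mathcal LU=(2+\int\sigma^2d\lambda)U\le3U$, so (i)--(iv) hold with $p=2$, $\alpha_1=3$ and $\beta_1=\rho_1=0$. Fix $x\in\mathcal D(A)\setminus\{0\}$. Then $d=d(t,x)\in(0,1]$, and $\Lambda=(1-\sigma)^2$ equals $\eta(u)^2$ for $1/d\le u\le2/d$. Since the integrand of $J$ is nonpositive,
\[
J(t,x)\le\int_{1/d}^{2/d}(1-6e^u)e^{-u}\,du\le1-\frac6d\le-5 .
\]
The function $t\mapsto d(t,x)$ is continuous and positive and tends to $1$, so it has a lower bound $d_0>0$. Thus $\eta(3/d_0)^2\le\Lambda\le1$ for all $t$ and $u$, and \eqref{Xi} holds for this $x$.

With $\delta_1=5$, the right side of \eqref{bound} is $-1$. But $\Phi(t,z(t),u)=0$, so the solution starting from $x_0$ is $z$, whose exponent is $+1$. Since $Q=0$ along $z$, the example also shows that one cannot impose the first inequality of (v) only on $\mathcal D(A)$ and the second only along the solution.
\end{example}

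\section{Linear Switching SPDEs with Jumps}

We finish with the linear equation of \cite[Section 4]{yb}. Because \eqref{Xi} is no longer required, the criterion applies to it even when $\lambda$ is infinite. Let $A$ be the Dirichlet Laplacian on $H=L^2(\mathcal O)$, where $\mathcal O$ is a bounded smooth domain, and let $\lambda_1$ be the least eigenvalue of $-A$. With $w$ a real Wiener process, regarded as one coordinate of $W$, consider
\begin{equation}\label{linear}
\begin{split}
dX(t)&=(A+\bar\alpha_{r(t)})X(t)\,dt+\bar\beta_{r(t)}X(t)\,dw(t)\\
&\quad+\int_{\mathbb Z}\bar\gamma_{r(t^-)}(u)X(t^-)\tilde N(dt,du),\qquad X(0)=x_0\ne0 .
\end{split}
\end{equation}

\begin{corollary}[{\cite[Theorem 4.1]{yb}}]
Suppose that, for each $i$, $\bar\gamma_i>-1$ and $\int_{\mathbb Z}[\bar\gamma_i^2+(\ln(1+\bar\gamma_i))^2]\,d\lambda<\infty$. Then the solution of \eqref{linear} satisfies, almost surely,
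\[
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\le-\lambda_1+\sum_{i=1}^m\pi_i\Big(\bar\alpha_i-\frac12\bar\beta_i^2+\int_{\mathbb Z}[\ln(1+\bar\gamma_i)-\bar\gamma_i]\,d\lambda\Big).
\]
\end{corollary}

\begin{proof}
The solution is $S(t)x_0\neq0$ times a scalar stochastic exponential, which is positive since $\bar\gamma_i>-1$. So \eqref{nonzero} holds. For $U=\|x\|^2$ we have $\Psi=1$ and $\Lambda=(1+\bar\gamma_i)^2$. Conditions (i)--(v) hold with $p=2$, a constant $\xi$, and
\begin{gather*}
\alpha_i=-2\lambda_1+2\bar\alpha_i+\bar\beta_i^2+\int_{\mathbb Z}\bar\gamma_i^2\,d\lambda,\qquad\beta_i=4\bar\beta_i^2,\qquad\rho_i=0,\\
\delta_i=\int_{\mathbb Z}\big[\bar\gamma_i^2+2\bar\gamma_i-2\ln(1+\bar\gamma_i)\big]d\lambda .
\end{gather*}
Substituting these values in \eqref{bound} gives the result.
\end{proof}

By the explicit computation in \cite[Theorem 4.3]{yb}, equality holds when $x_0$ is deterministic and not orthogonal to the first eigenfunction. The bound \eqref{bound} is therefore attained.

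\end{document}
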